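\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\s}{\bm{s}}
\newcommand{\n}{\bm{n}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\D}{\bm{D}}
\newcommand{\one}{\bm{1}}
\newcommand{\pb}{\bar{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\cl}{\mathrm{cl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Decoding Time of Universal Codes \\ for the Slepian-Wolf Problem with Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Threshold saturation for vector recursions implies that spatially-coupled codes are universal, under iterative decoding, for the noisy Slepian-Wolf problem with erasures. This paper determines what universality costs in decoding time when the encoders know neither the channels nor the correlation and must operate within a gap $\delta$ of the Slepian-Wolf limit.

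For linear encoders, and two decoders that exchange recovered source bits, the optimal number of exchanges is $\Theta(1/\delta)$. Two suffice when the parameters are known. In density evolution, every universal pair of multi-edge ensembles must divide the source into $\Omega(1/\delta)$ classes, so no uncoupled design is universal. Under a mixing condition on the source nodes, which holds for randomly coupled irregular codes of minimum degree two, the optimal number of belief-propagation iterations is $\Theta(1/\delta^2)$. Here, $O(1/\delta)$ suffice when the parameters are known. Both optimal orders are attained by a new coupling whose positions are empirical distributions.
\end{abstract}

\section{Introduction}

In the noisy Slepian-Wolf problem, two correlated sources are encoded separately and sent over two channels. A pair of encoders is called universal if it works for essentially all parameters that information theory allows. Whether iterative decoding can be universal was asked in~\cite{YPN09}. That paper gave a negative answer for LT codes and suggested trying carefully designed protographs. Optimized low-density parity-check (LDPC) codes cover much of the region, and staggering the blocks of the two users reaches its corners and its symmetric point~\cite{YPN12}. Staggering is also used in~\cite{SWSC}, where single-block rate splitting is shown to be insufficient for two receivers.

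Spatial coupling~\cite{KRU11} was observed to be nearly universal in~\cite{YPN11}. For the erasure model, Yedla, Jian, Nguyen, and Pfister proved universality by combining their threshold-saturation theorem for vector recursions~\cite{YJNP} with the thresholds in~\cite{NYPN}. Their decoder works through a long chain as a slow wave. It is natural to ask whether a different geometry, or a design with no coupling, would be faster.

Existing results do not answer this question. Wave speeds have been studied for particular chains~\cite{KRU12,AStB}, and saturation has been studied in other geometries~\cite{Kasai}. For a single user, Sason and Wiechman showed that $\Omega(1/\delta)$ iterations are needed at gap $\delta$ by several families of ensembles with a non-vanishing fraction of degree-two nodes~\cite{SW09}. We know of no earlier lower bound on the decoding time caused by universality.

In this paper, such bounds are proved for the erasure model and matched by a construction. The correlation, like the channels, is unknown to the encoders. This agrees with~\cite{YJNP}, whose encoders depend on neither. First, all universal linear codes need $\Omega(1/\delta)$ exchanges of source bits, even between optimal component decoders (Theorem~\ref{thm:rounds}). Second, the potential function of~\cite{YJNP} has a barrier for every universal pair of ensembles. This forces $\Omega(1/\delta)$ source classes and, under a mixing condition, $\Omega(1/\delta^2)$ iterations of belief propagation (BP) (Theorem~\ref{thm:de}). For randomly punctured codes, such as those in~\cite{YJNP}, the second result holds even if the correlation is known. Third, both time bounds are attained up to constant factors (Theorems~\ref{thm:roundsup} and~\ref{thm:deup}). As in~\cite{YJNP}, statements about BP refer to density evolution (DE) and design rates.

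\section{A Lower Bound for All Linear Codes}
\label{sec:linear}

In this section, we show that universal decoding must proceed as a wave: on average, one exchange passes only an $O(\delta)$ fraction of the source.

\subsection{Notation}

Boldface lowercase letters denote row vectors, $\preceq$ is the componentwise order, and $(t)_+ \triangleq \max\{t,0\}$. A rate $R\in(0,1)$ and a maximum correlation $\pb\in(0,1)$ are fixed throughout. The gap satisfies $0<\delta\le\min\{1,1/R-1\}$. Asymptotic notation refers to $\delta\to0$, with constants that depend only on $R$ and $\pb$.

Each of two users has $k$ uniform source bits. Each position belongs to the \emph{agreement set} $Z$ independently with probability $p$. The two bits at a position are equal if it lies in $Z$ and are independent otherwise. The receiver knows $Z$. User $j$ sends at most $k/R$ bits over an erasure channel with erasure rate $\epsilon_j$, and the two channels are independent. We set $a_j\triangleq(1-\epsilon_j)/R$ and call $(a_1,a_2,p)$ the \emph{state}.

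\subsection{Universal Pairs}

\begin{definition}
The set $\Sc_\delta$ consists of the states with $p\le\pb$,
\[
 \min\{a_1,a_2\}\ge 1-p+\delta, \qquad a_1+a_2\ge 2-p+2\delta .
\]
\end{definition}

For $\delta=0$, these are the Slepian-Wolf conditions. With $a\triangleq1-\pb/2+\delta$, the set $\Sc_\delta$ contains $S_0\triangleq(a,a,\pb)$ and
\[
 S_1\triangleq(a,1+\delta,\pb/2), \qquad S_2\triangleq(1+\delta,a,\pb/2).
\]

\begin{definition}
The \emph{exchange decoder} works in rounds. In each round, decoder $j$ recovers every source bit of user $j$ that is determined by channel output $j$ and the source bits passed to it so far. Then, each decoder passes its recovered bits at positions in $Z$ to the other. A pair of binary linear encoders is \emph{$(\delta,T,\eta)$-universal} if, in every state of $\Sc_\delta$, each user has on average at most $\eta k$ unrecovered source bits after $T$ rounds.
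\end{definition}

Joint BP makes one such exchange per iteration, with weaker component decoders.

Given the erasure patterns, let $C_j\subseteq\mathbb{F}_2^k$ be the space of source words whose encoding by user $j$ vanishes at all unerased positions. For a set $A$ of source positions, let $r_j(A)$ be the dimension of the projection of $C_j$ onto $A$. The source bits determined by channel output $j$ and the bits in $A$ are those in
\[
 \cl_j(A)\triangleq\{i \mid r_j(A\cup\{i\})=r_j(A)\},
\]
and $r_j(\cl_j(A))=r_j(A)$.

\begin{lemma}
\label{lem:uniform}
Consider a $(\delta,T,\eta)$-universal pair in state $S_0$. There are random variables $E_1,E_2$, each of mean at most $(\delta+\eta)k$, such that
\begin{equation}
\label{eq:uniform}
 r_j(A)\ge |A|/2-E_j \quad\text{for all } A\subseteq Z .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Form $Z'$ by keeping each element of $Z$ independently with probability $1/2$. Then, $(C_j,Z')$ has the law that $(C_j,Z)$ has in state $S_j$. A decoder only recovers bits in the closure of the agreement set. Universality in state $S_j$ therefore gives
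\[
 \E[\dim C_j-r_j(Z')]\le \E[k-|\cl_j(Z')|]\le\eta k .
\]
Counting unerased bits gives $\E\dim C_j\ge(1-a)k=(\pb/2-\delta)k$. Let $E_j$ be the average of $|Z'|-r_j(Z')$ over the choice of $Z'$, with $C_j$ and $Z$ fixed. Since $\E|Z'|=\pb k/2$, its mean is at most $(\delta+\eta)k$. For any $A\subseteq Z$, we have $r_j(Z')\le r_j(A)+|Z'\setminus A|$. Averaging over $Z'$ gives $|Z|/2-E_j\le r_j(A)+(|Z|-|A|)/2$.
\end{IEEEproof}

Since~\eqref{eq:uniform} holds for all $A$ at once, it applies to the sets produced by the decoder.

\begin{theorem}
\label{thm:rounds}
Every $(\delta,T,\eta)$-universal pair of linear encoders, of any length, satisfies
\[
 T\ge\frac{\pb-\eta}{4(\delta+\eta)} .
\]
\end{theorem}
\begin{IEEEproof}
In state $S_0$, let $A_t$ be the set of positions in $Z$ recovered by at least one decoder in $t$ rounds. Then, $A_0=\emptyset$ and $A_{t+1}=B_1\cup B_2$, where $B_j\triangleq Z\cap\cl_j(A_t)$ contains $A_t$ and satisfies $r_j(B_j)=r_j(A_t)$. We claim that
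\begin{equation}
\label{eq:invariant}
 r_1(A_t)+r_2(A_t)\le|A_t| .
\end{equation}
Indeed, passing from $A_t$ to $A_{t+1}$ increases $r_1$ by at most $|B_2\setminus B_1|$ and $r_2$ by at most $|B_1\setminus B_2|$. These are disjoint subsets of $A_{t+1}\setminus A_t$, so~\eqref{eq:invariant} follows by induction. Applying~\eqref{eq:uniform} to $B_1$ and $B_2$ now gives
\begin{align*}
 |A_{t+1}|+|A_t| &\le |B_1|+|B_2| \\
 &\le 2\big(r_1(A_t)+r_2(A_t)+E_1+E_2\big)\\
 &\le 2|A_t|+2(E_1+E_2).
\end{align*}
Hence, $\E|A_T|\le4T(\delta+\eta)k$. Universality in state $S_0$ requires $\E|A_T|\ge(\pb-\eta)k$.
\end{IEEEproof}

\section{Joint-System Potential}
\label{sec:potential}

We now turn to BP. Its potential starts at no more than $2\delta$. This amount must both hold the wave on top of a barrier and pay for its motion, and each requirement costs a factor of $1/\delta$ in time.

\subsection{Ensemble Pairs}

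\begin{definition}
\label{def:pair}
An \emph{ensemble pair} divides the source positions into $M$ \emph{classes}, with positive fractions $\mu_1,\ldots,\mu_M$. User $j$ has a $d_j\times d_j$ positive diagonal matrix $\D_j$ and a continuously differentiable function $G_j$ on $[0,1]^{d_j}$ with $G_j(\bm{0})=0$. It also has polynomials $h_{j,c}$, $P_j$, $Q_j$ in $\y_j\in[0,1]^{d_j}$ with non-negative coefficients. Write $\x=(\x_1,\x_2)$, $\y=(\y_1,\y_2)$, $\D=\mathrm{diag}(\D_1,\D_2)$, $G=G_1+G_2$, and
\begin{multline*}
 F(\y)\triangleq\sum_{j=1}^{2}(\epsilon_jP_j+Q_j)\\
 +\sum_{c=1}^{M}\mu_c\big[(1-p)(h_{1,c}+h_{2,c})+p\,h_{1,c}h_{2,c}\big].
\end{multline*}
Define $\f,\g$ through the gradients $F'=\f\D$ and $G'=\g\D$. We require that
\begin{enumerate}
\item $\g$ is non-decreasing, and $\f,\g$ map the unit cube into itself for all $\epsilon_1,\epsilon_2,p\in[0,1]$,
\item $h_{j,c}(\one)=1$ and $P_j(\one)\le1/R$,
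\item $\mathrm{Tr}\,\D_j-G_j(\one)\le P_j(\one)+Q_j(\one)$.
\end{enumerate}
The DE recursion starts from $\x^{(0)}=\y^{(0)}=\one$ and is
\begin{equation}
\label{eq:de}
 \y^{(t+1)}=\g(\x^{(t)}),\qquad \x^{(t+1)}=\f(\y^{(t+1)}).
\end{equation}
It \emph{succeeds} if $F(\y^{(t)})\to0$. The pair is \emph{$\delta$-universal} if DE succeeds in every state of $\Sc_\delta$. It is \emph{randomly punctured} if $Q_j=0$ and $P_j=R^{-1}\sum_c\mu_ch_{j,c}$ for both users.
\end{definition}

\begin{remark}
This is the recursion for joint BP decoding of two multi-edge ensembles~\cite{RU}, with all counts divided by $k$. The matrix $\D_j$ counts the edges of each type. The polynomials $h_{j,c}$, $P_j$, and $Q_j$ are the degree enumerators of the source bits in class $c$, the transmitted bits, and any other punctured bits. A check node contributes $\sum_ix_i-1+\prod_i(1-x_i)$ to $G_j$, where $i$ runs over its edges. Thus, condition 3) says that there are no more checks than non-source bits, which is the design-rate constraint. Success means that the erasure probability of every bit tends to zero.
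\end{remark}

\begin{definition}
The \emph{potential} is
\[
 U(\x,\y)\triangleq\y\D\x^\top-G(\x)-F(\y).
\]
A point $(\x,\y)$ is \emph{descending} if $\x\succeq\f(\y)$ and $\y\succeq\g(\x)$.
\end{definition}

The function $U(\x,\g(\x))$ is the potential of~\cite{YJNP}, and a two-argument form is used for scalar systems in~\cite{KRU12}. The next lemma is a quantitative version of~\cite[Lem.~2]{YJNP}. For a polynomial $\psi$ and $\y\succeq\hat\y$, define
\[
 \Gamma_\psi(\hat\y,\y)\triangleq\psi(\hat\y)-\psi(\y)+\psi'(\y)(\y-\hat\y)^\top .
\]
This is linear in $\psi$. It is non-negative if $\psi$ has non-negative coefficients, because $\psi$ is then convex on the segment from $\hat\y$ to $\y$.

\begin{lemma}
\label{lem:descent}
Let $(\x,\y)$ be descending.
\begin{enumerate}
\item If $\y\succeq\hat\y\succeq\g(\x)$, then $(\x,\hat\y)$ is descending and $U(\x,\y)-U(\x,\hat\y)\ge\Gamma_F(\hat\y,\y)\ge0$.
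\item If $\hat\x=\f(\y)$, then $(\hat\x,\y)$ is descending and $U(\hat\x,\y)\le U(\x,\y)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The new points are descending because $\f$ and $\g$ are non-decreasing. The first inequality follows from $(\y-\hat\y)\D\x^\top\ge F'(\y)(\y-\hat\y)^\top$. The second follows from
\[
 G(\x)-G(\hat\x)\le\g(\x)\D(\x-\hat\x)^\top\le\y\D(\x-\hat\x)^\top .
\]
\end{IEEEproof}

\subsection{The Barrier}

For the rest of this section, $F$, $\f$, and $U$ refer to state $S_0$ unless another state is named.

\begin{definition}
The \emph{single-user system} $j$ with \emph{prior} $\s\in[0,1]^M$ is the recursion~\eqref{eq:de} generated by $\D_j$, $G_j$, and
\[
 F_j(\y_j;\s)\triangleq(1-Ra)P_j+Q_j+\sum\nolimits_c\mu_cs_ch_{j,c}.
\]
Its potential is denoted by $U_j(\x_j,\y_j;\s)$.
\end{definition}

The single-user update is non-decreasing in $\s$, and Lem.~\ref{lem:descent} applies to it. In the joint system, user $j$ performs this update with the prior $\s_j$ given by
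\begin{equation}
\label{eq:prior}
 s_{j,c}\triangleq1-\pb+\pb\,h_{3-j,c}.
\end{equation}
Let $s^*\triangleq1-\pb/2$.

\begin{lemma}
\label{lem:single}
Suppose that either
\begin{enumerate}
\item[(a)] DE succeeds in states $S_1$ and $S_2$, or
\item[(b)] the pair is randomly punctured and DE succeeds in states $(1-\pb+\delta,1+\delta,\pb)$ and $(1+\delta,1-\pb+\delta,\pb)$.
\end{enumerate}
If $\s\preceq s^*\one$, then $U_j(\x_j,\y_j;\s)\ge0$ at every descending point of the single-user system $j$ with prior $\s$.
\end{lemma}
\begin{IEEEproof}
Under (a), run joint DE in state $S_j$. User $j$ always sees a prior of at least $s^*$, and the joint $F$ is at least $F_j(\y_j;s^*\one)$. By monotonicity, $F_j(\,\cdot\,;s^*\one)$ tends to zero along the single-user recursion with prior $s^*\one$ started at $\one$.

Under (b), the same argument applies with $a$ replaced by $1-\pb+\delta$ and $s^*$ by $1-\pb$. Both choices give $F_j=(1/R-\delta)\sum_c\mu_ch_{j,c}$, so the conclusion is the same.

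Now run the recursion with prior $\s$ from the given point. Its iterates are smaller still, so $F_j(\,\cdot\,;\s)\to0$ along them. After each update of $\y_j$, we have $G_j(\x_j)\le\y_j\D_j\x_j^\top$ because $\g$ is non-decreasing. At these points, $U_j\ge-F_j$. Since $U_j$ never increases (Lem.~\ref{lem:descent}), its initial value is non-negative.
\end{IEEEproof}

The progress of class $c$ is measured by $z_c\triangleq\sqrt{h_{1,c}h_{2,c}}$. We call the class \emph{active} if $1/2\le z_c\le5/6$.

\begin{lemma}
\label{lem:barrier}
Under (a) or (b), every descending point of the joint system satisfies
\[
 U(\x,\y)\ge\frac{\pb}{8}\sum_{c\ \mathrm{active}}\mu_c .
\]
\end{lemma}
\begin{IEEEproof}
With the priors~\eqref{eq:prior} evaluated at $\y$, we have
\[
 U=\sum\nolimits_jU_j(\x_j,\y_j;\s_j)+\pb\sum\nolimits_c\mu_ch_{1,c}h_{2,c}.
\]
Replace each $s_{j,c}$ by $\min\{s_{j,c},s^*\}$. The point $(\x_j,\y_j)$ remains descending, so its new potential is non-negative by Lem.~\ref{lem:single}. The replacement increases $U_j$ by exactly $\pb\sum_c\mu_ch_{j,c}(h_{3-j,c}-\frac12)_+$. Therefore, $U\ge\pb\sum_c\mu_c\,b(h_{1,c},h_{2,c})$, where
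\[
 b(\alpha,\beta)\triangleq\alpha\beta-\alpha(\beta-\tfrac12)_+-\beta(\alpha-\tfrac12)_+ .
\]
Let $1\ge\alpha\ge\beta\ge0$ and $z=\sqrt{\alpha\beta}$. Then,
\[
 b(\alpha,\beta)=\begin{cases}
 z^2 & \text{if }\alpha\le\frac12,\\
 \beta/2\ge z^2/2 & \text{if }\beta\le\frac12\le\alpha,\\
 \frac{\alpha+\beta}{2}-z^2\ge z-z^2 & \text{if }\beta\ge\frac12 .
 \end{cases}
\]
In all three cases, $b\ge0$, and $b\ge1/8$ if $1/2\le z\le5/6$.
\end{IEEEproof}

\subsection{The Cost of Motion}

\begin{definition}
\label{def:mixing}
An ensemble pair is \emph{mixing} if every $\sqrt{h_{j,c}}$ is convex on every segment whose endpoints are comparable under $\preceq$.
\end{definition}

\begin{remark}
\label{rem:mixing}
Suppose that each edge of a source node draws its type independently from some distribution, and that the node uses each of its distributions at least twice. Then, $h_{j,c}$ is a non-negative combination of products $\prod_i\omega_i(\y_j)^{e_i}$, where the $\omega_i$ are non-negative linear forms and $e_i\ge2$. On an increasing segment, $\prod_i\omega_i^{e_i/2}$ is a product of non-negative, non-decreasing, convex functions, so it is convex. Since $\sqrt{h_{j,c}}$ is a weighted Euclidean norm of these products, the pair is mixing. This covers irregular codes of minimum variable degree two, coupled at random along any graph. It also covers protographs with no entry equal to one in a source column.
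\end{remark}

\begin{lemma}
\label{lem:motion}
For a mixing pair and $\y\succeq\hat\y$,
\[
 \Gamma_F(\hat\y,\y)\ge\pb\sum\nolimits_c\mu_c\big(z_c(\y)-z_c(\hat\y)\big)^2 .
\]
\end{lemma}
\begin{IEEEproof}
Dropping the other terms of $F$ gives $\Gamma_F\ge\pb\sum_c\mu_c\Gamma_{z_c^2}$. Let $z(\tau)$, for $\tau\in[0,1]$, be $z_c$ along the segment from $\hat\y$ to $\y$. It is convex, as a product of two non-negative, non-decreasing, convex functions. Hence, $(z^2)'(1)\ge2z(1)(z(1)-z(0))$, and
\[
 \Gamma_{z_c^2}=z(0)^2-z(1)^2+(z^2)'(1)\ge(z(1)-z(0))^2 .
\]
\end{IEEEproof}

The quadratic loss per iteration plays the role of the area estimate in~\cite{SW09}. Combining such a term with a barrier by the Cauchy-Schwarz inequality is a standard device in the theory of phase transitions (e.g., see~\cite{Modica}).

\begin{theorem}
\label{thm:de}
Suppose that DE succeeds in state $S_0$ and that (a) or (b) of Lem.~\ref{lem:single} holds. In particular, this is true for every $\delta$-universal ensemble pair.
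\begin{enumerate}
\item Every class has $\mu_c\le16\delta/\pb$. Thus, $M\ge\pb/(16\delta)$.
\item If the pair is mixing and, in state $S_0$, the source-bit erasure rate of either user is at most $1/8$ after $T$ iterations, then
\[
 T\ge\frac{\pb}{16\delta}\Big(\frac{\pb}{72\delta}-1\Big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The point $(\one,\one)$ is descending. By conditions 2) and 3) of Def.~\ref{def:pair},
\[
 U(\one,\one)\le\sum\nolimits_j(1-\epsilon_j)P_j(\one)-(2-\pb)\le2\delta .
\]
Perform each update of $\y$ continuously along a segment. By Lem.~\ref{lem:descent}, all points visited are descending and have $U\le2\delta$. By Lem.~\ref{lem:barrier}, they satisfy $U\ge0$ and
\begin{equation}
\label{eq:active}
 \sum\nolimits_{c\ \mathrm{active}}\mu_c\le16\delta/\pb .
\end{equation}
Each $z_c$ starts at one and, since DE succeeds, tends to zero. So every class is active at some point, which proves 1).

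For 2), the source-bit erasure rate of user $j$ is $\sum_c\mu_cs_{j,c}h_{j,c}\ge\sum_c\mu_cz_c^2$. Therefore, the set $\mathcal{C}$ of classes with $z_c^{(T)}<1/2$ has total fraction at least $1/2$. Let $T_c$ count the iterations $t\in\{1,\ldots,T\}$ at which $c$ is active. By~\eqref{eq:active},
\begin{equation}
\label{eq:first}
 \sum\nolimits_{c\in\mathcal{C}}\mu_c(T_c+1)\le16T\delta/\pb+1 .
\end{equation}
For $c\in\mathcal{C}$, the non-increasing sequence $z_c^{(t)}$ falls from above $5/6$ to below $1/2$ in $T_c+1$ steps. The squares of these steps sum to at least $1/(9(T_c+1))$. The potential falls by at most $2\delta$ in total, so Lemmas~\ref{lem:descent} and~\ref{lem:motion} give
\begin{equation}
\label{eq:second}
 \sum\nolimits_{c\in\mathcal{C}}\frac{\mu_c}{T_c+1}\le18\delta/\pb .
\end{equation}
By the Cauchy-Schwarz inequality, the product of the left sides of~\eqref{eq:first} and~\eqref{eq:second} is at least $1/4$. Solving for $T$ completes the proof.
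\end{IEEEproof}

\section{Coupling by Empirical Distributions}
\label{sec:construction}

In this section, both time bounds are attained. As in the staggered codes of~\cite{YPN12}, each user divides its source into separately encoded blocks, and the blocks of the two users overlap. The new ingredient is the pattern of overlaps.

\subsection{The Coupling Graph}

Consider a finite bipartite graph with vertex sets $V_1,V_2$ and positive edge weights that sum to one. Each edge is a class of source positions. A vertex $v\in V_j$ is the block of user $j$ formed by the classes incident to $v$, and $\pi_v$ denotes their total weight. A \emph{schedule of length $T$} assigns each vertex a time from a set of $T$ consecutive integers. Given a schedule, let $\phi_v$ be the fraction of $\pi_v$ on edges that join $v$ to strictly earlier vertices.

Ideally, for every $\theta\in[0,1]$, some schedule would give $\phi_v\ge\theta$ on $V_1$ and $\phi_v\ge1-\theta$ on $V_2$. The next lemma achieves this up to a small deficit that does not depend on $\theta$. The encoders can therefore pay for it in advance.

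\begin{lemma}
\label{lem:graph}
For every integer $q\ge1$, there are a graph and numbers $\sigma_v\in[0,1]$, for $v\in V_2$, such that $\sum_{v\in V_2}\pi_v\sigma_v\le4/q$ and the following holds. For every $\theta\in[0,1]$, some schedule of length $8q+3$ satisfies
\[
 \phi_v\ge\theta\ \text{ on } V_1,\qquad \phi_v\ge1-\theta-\sigma_v\ \text{ on } V_2 .
\]
\end{lemma}
\begin{IEEEproof}
We use the Dvoretzky-Kiefer-Wolfowitz inequality with Massart's constant~\cite{Massart}. It states that the empirical distribution function of $N$ i.i.d.\ samples differs from the true one by more than $x$, in the supremum norm, with probability at most $2e^{-2Nx^2}$.

Let $N=q^2$, and let $\xi_0,\ldots,\xi_N$ be independent and uniform on $\{1,\ldots,q\}$. For $0\le i\le q$, define
\[
 n_i\triangleq|\{t\ge1\mid\xi_t>i\}|,\qquad n_i^+\triangleq|\{t\ge0\mid\xi_t>i\}| .
\]
The integer $\Delta\triangleq\max_i|n_i-q(q-i)|$ satisfies $\Pr(\Delta>q)\le2e^{-2}<0.28$. So there is a $\Delta_0\in\{q+1,\ldots,2q\}$ with $\Pr(\Delta=\Delta_0)\le0.28/q$. The event $\Gc\triangleq\{\Delta\le\Delta_0\}$ has probability at least $0.72$. Let $V_1$ and $V_2$ be the sets of values taken on $\Gc$ by the vectors $\n$ and $\n^+$. The edge weights are given by the joint law of $(\n,\n^+)$ conditioned on $\Gc$.

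Call $v\in V_2$ \emph{interior} if $\n^+=v$ implies $\Gc$. For interior $v$, set
\[
 \sigma_v\triangleq\min\Big\{1,\ \frac1q+\max_i\Big|\frac{v_i}{N+1}-\Big(1-\frac iq\Big)\Big|\Big\},
\]
and set $\sigma_v\triangleq1$ otherwise. Without conditioning, the maximum over $i$, evaluated at $v=\n^+$, has mean at most $\int_0^\infty2e^{-2Nx^2}\mathrm{d}x<1.26/q$. Two values of $\n$ that are compatible with the same $\n^+$ differ by at most one in each coordinate. So, on $\Gc$, the vertex $\n^+$ is interior unless $\Delta=\Delta_0$. It follows that
\[
 \sum\nolimits_{v\in V_2}\pi_v\sigma_v\le\frac1q+\frac{1.26+0.28}{0.72\,q}\le\frac4q .
\]

Given $\theta$, let $i=\lceil q\theta\rceil$. Assign time $2v_i+1$ to $v\in V_1$ and time $2v_i$ to $v\in V_2$. These times lie among $4\Delta_0+3\le8q+3$ consecutive integers. On the edge $(\n,\n^+)$, the end in $V_2$ is earlier if $\xi_0\le i$, and the end in $V_1$ is earlier if $\xi_0>i$.

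The event $\Gc$ depends only on $\n$, which is independent of $\xi_0$. Thus, $\phi_v=i/q\ge\theta$ on $V_1$. For interior $v\in V_2$, conditioning on $\Gc$ has no effect once $\n^+=v$ is given. Exchangeability then gives $\phi_v=v_i/(N+1)\ge1-\theta-\sigma_v$. For the other vertices, $\sigma_v=1$ and there is nothing to prove.
\end{IEEEproof}

From now on, let $\kappa\triangleq\pb/(1-\pb)$ and use the graph with $q\triangleq\lceil12\kappa/\delta\rceil$. Block $v$ is given $\nu_v\pi_vk/R$ channel uses, where
\[
 \nu_v\triangleq1\ \text{ on }V_1,\qquad \nu_v\triangleq\frac{1+\kappa\sigma_v}{1+4\kappa/q}\ \text{ on }V_2 .
\]
Each user has at most $k/R$ channel uses in total, and $\nu_v\le1+\kappa$.

\begin{lemma}
\label{lem:margin}
For every state in $\Sc_\delta$, some schedule of length $8q+3$ satisfies
\begin{equation}
\label{eq:margin}
 a_j\nu_v+p\,\phi_v\ge1+\delta/2\quad\text{for } j=1,2 \text{ and } v\in V_j .
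\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\theta=(1+\delta-a_1)_+/p$, or $\theta=0$ if $p=0$. By the definition of $\Sc_\delta$, we have $\theta\in[0,1]$ and
\begin{equation}
\label{eq:theta}
 a_1+p\theta\ge1+\delta,\qquad a_2+p(1-\theta)\ge1+\delta .
\end{equation}
Take the schedule of Lem.~\ref{lem:graph}. The claim is immediate on $V_1$. On $V_2$, we use $a_2\kappa\ge(1-\pb)\kappa\ge p$ to get
\[
 a_2\nu_v+p\phi_v\ge\frac{a_2+p(\sigma_v+\phi_v)}{1+4\kappa/q}\ge\frac{1+\delta}{1+\delta/3}\ge1+\frac\delta2 .
\]
\end{IEEEproof}

\begin{theorem}
\label{thm:roundsup}
For every $\eta>0$ and all sufficiently large $k$, there is a $(\delta,T,\eta)$-universal pair of linear encoders with
\[
 T\le\frac{96\,\pb}{(1-\pb)\,\delta}+11 .
\]
\end{theorem}
\begin{IEEEproof}
Encode each block with a uniformly random generator matrix. Rounding the block sizes changes each count by an amount bounded in $k$. Given a schedule, call a block \emph{good} if it is determined by its unerased bits together with its source bits at positions of $Z$ shared with earlier blocks. If all blocks are good, then the exchange decoder finishes in $8q+3\le96\kappa/\delta+11$ rounds.

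For a fixed code and schedule, the probability that a block is good is non-decreasing in $a_1$, $a_2$, and $p$. For each state in $\Sc_\delta$, take the schedule of Lem.~\ref{lem:margin} and round the state down to multiples of $\delta/(4\kappa+8)$. This leaves finitely many pairs of a state and a schedule, and each satisfies~\eqref{eq:margin} with $\delta/4$ in place of $\delta/2$.

Fix one such pair and a block with $k_v$ source bits. By the law of large numbers, its unerased bits outnumber its unknown source bits by at least $\delta k_v/8$ with probability tending to one. In that case, the relevant random submatrix has full row rank except with probability at most $2^{-\delta k_v/8}$. The sum of the failure probabilities over all blocks and pairs therefore has mean tending to zero. For large $k$, some choice of matrices makes this sum at most $\eta$.
\end{IEEEproof}

\begin{remark}
The following informal comparison is not used in any proof. A staggered chain with a uniform window needs width of order $1/\delta$ to resolve $\theta$, and hence length of order $1/\delta^2$ to absorb its termination. Its wave advances a bounded number of blocks per round. In Lem.~\ref{lem:graph}, each value of $\theta$ has its own direction of travel, and the graph has width $O(1/\delta)$ in all of these directions. The price is a number of blocks that may be as large as $\exp(O(\delta^{-1}\log\delta^{-1}))$.
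\end{remark}

\subsection{The Component Ensemble}

For BP, each block must reach erasure rate $O(\delta)$ in $O(1/\delta)$ iterations. The usual estimate for the heavy-tail/Poisson ensemble of~\cite{LMSS} loses a logarithmic factor. We remove this loss by perturbing its degree distribution. For an integer $m\ge2$, let $K\triangleq4^m$, $H_n(y)\triangleq\sum_{i=1}^ny^i/i$, and
\[
 \Lambda(y)\triangleq H_{2K}(y)-\frac{H_K(y)^2+1-(1-y)^m}{K}.
\]

\begin{lemma}
\label{lem:fast}
The polynomial $\Lambda$ has non-negative coefficients, $\Lambda(0)=0$, and $I\triangleq\int_0^1\Lambda(y)\,\mathrm{d}y\ge1-4/K$. If a non-negative sequence satisfies $u_{t+1}\le\Lambda(1-e^{-u_t})$ for $t\ge0$, then $u_t\le1/K$ for all $t\ge22K$, and $u_t\to0$.
\end{lemma}
\begin{IEEEproof}
For $1\le i\le2K$, the coefficient of $y^i$ in $H_K^2$ is at most $2H_{2K}(1)/i\le(4m+4)/i$. Its coefficient in $1-(1-y)^m$ is at most $\binom mi\le m2^{m-1}/i$. Non-negativity follows from $4m+4+m2^{m-1}\le4^m$. The bound on $I$ follows from $\int_0^1H_{2K}=1-1/(2K+1)$ and $\int_0^1H_K^2\le\int_0^1\ln^2(1-y)\,\mathrm{d}y=2$.

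For $y=1-e^{-u}$, we have
\[
 u-\Lambda(y)=\big(u-H_{2K}(y)\big)+\frac{H_K(y)^2}{K}+\frac{1-e^{-mu}}{K},
\]
and all three terms are non-negative. Since $H_{2K}\le2H_K$, either the first term is at least $u/2$ or $H_K(y)\ge u/4$. So, for $u\le8K$,
\[
 u-\Lambda(y)\ge\max\Big\{\frac{u^2}{16K},\ \frac{\min\{mu,1\}}{2K}\Big\}.
\]
The sequence is non-increasing, and $u_1\le\Lambda(1)\le8K$. By the first bound, $1/u_t$ then grows by at least $1/(16K)$ per step, so $16K$ more steps give $u_t\le1$. By the second bound, $2K$ more steps give $u_t\le1/m$. From then on, each step multiplies $u_t$ by at most $1-m/(2K)$. Thus, $3K$ more steps give $u_t\le e^{-3m/2}\le1/K$, and $u_t\to0$.
\end{IEEEproof}

\begin{theorem}
\label{thm:deup}
There is a mixing, $\delta$-universal ensemble pair for which, in every state of $\Sc_\delta$, both source-bit erasure rates are at most $\delta/4$ after $O(1/\delta^2)$ iterations.
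\end{theorem}
\begin{IEEEproof}
Let $K$ be the smallest power of four with $K\ge16(1+\kappa)/(R\delta)$. Each block $v$ has its own edge type. After division by $k$, it has $\pi_v$ source bits, $\beta_v\triangleq\nu_v\pi_v/R$ transmitted bits, and $\beta_v$ checks. All bits have node degree distribution $L(y)\triangleq I^{-1}\int_0^y\Lambda$, so the block has $D_v=(\pi_v+\beta_v)L'(1)$ edges. The check degrees are Poisson with mean $\alpha_v\triangleq D_v/\beta_v$.

In the notation of Def.~\ref{def:pair}, $h_{j,c}=L(y_v)$, where $v$ is the end of $c$ in $V_j$. Also, $P_j=\sum_{v\in V_j}\beta_vL(y_v)$, $Q_j=0$, and $g_v(\x)=1-e^{-\alpha_vx_v}$. Conditions 1) and 2) are immediate. Condition 3) holds because block $v$ contributes $\beta_v(1-e^{-\alpha_v})$ to its left side. The pair is mixing by Rem.~\ref{rem:mixing}, since $L$ has minimum degree at least two.

Fix a state and the schedule of Lem.~\ref{lem:margin}. Let $\bar s_v$ be the weighted average of $1-p+p\,h_{3-j,c}$ over the classes of $v\in V_j$, evaluated at $\y^{(t+1)}$. In terms of $u_v\triangleq\alpha_vx_v$, the recursion is
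\begin{equation}
\label{eq:block}
 u_v^{(t+1)}=\frac1I\Big[1-\frac{R}{\nu_v}(a_j\nu_v-\bar s_v)\Big]\Lambda\big(1-e^{-u_v^{(t)}}\big).
\end{equation}
Suppose that all earlier neighbors of $v$ have $u^{(t)}\le1/K$ for $t\ge t_0$. Since $L(1-e^{-u})\le u$ and $1/K\le\delta/4$, we then have $\bar s_v\le1-p\phi_v+\delta/4$. By~\eqref{eq:margin}, the bracket in~\eqref{eq:block} is at most
\[
 1-\frac{R\delta}{4(1+\kappa)}\le1-\frac4K\le I .
\]
Lem.~\ref{lem:fast} shows that $u_v^{(t)}\le1/K$ for $t\ge t_0+22K$ and that $u_v^{(t)}\to0$. By induction along the schedule, DE succeeds, and every $h_{j,c}$ is at most $\delta/4$ after $22K(8q+3)+1=O(1/\delta^2)$ iterations.
\end{IEEEproof}

\section{Applications}

In this section, the bounds are applied to the ensembles that have been proposed for this problem and compared with the case of a known state.

\subsection{Uncoupled and Protograph Codes}

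The punctured irregular LDPC ensembles in~\cite[Sec.~III-C]{YPN12} and~\cite[Sec.~IV-B]{YJNP} are randomly punctured pairs with $M=1$. Hypothesis (b) involves only the correlation $\pb$, so Theorem~\ref{thm:de} applies even if the encoders know it.

\begin{corollary}
If a randomly punctured pair with $M=1$ succeeds in all states of $\Sc_\delta$ with $p=\pb$, then $\delta\ge\pb/16$. This holds for all degree distributions.
\end{corollary}

For a pair of protographs, a class is a pair of source columns that share positions. Theorem~\ref{thm:de} shows that a $\delta$-universal design of the kind suggested in~\cite{YPN09} needs at least $\pb/(16\delta)$ such pairs. Adding other rows and columns does not help.

\subsection{Spatially-Coupled Codes}

Consider the coupled Slepian-Wolf system of~\cite{YJNP}, with coupling matrix $\bm{A}$ and node degree distributions $L_j$. To account for the rate loss, set the punctured fraction equal to the design rate of the terminated chain. The result is a randomly punctured pair with one class per position and $h_{j,c}=L_j([\bm{A}\y_j^\top]_c)$. By Rem.~\ref{rem:mixing}, it is mixing if all variable degrees are at least two.

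\begin{corollary}
Suppose that such a system has minimum variable degree at least two and succeeds in all states of $\Sc_\delta$ with $p=\pb$. Then, it needs $\Omega(1/\delta^2)$ iterations to reach source-bit erasure rate $1/8$ in state $S_0$.
\end{corollary}

\begin{remark}
The proof does not use the band structure of $\bm{A}$. Changing the window, connecting several chains, or coupling in higher dimensions does not avoid this bound.
\end{remark}

\subsection{Encoders That Know the State}

For a known state in $\Sc_\delta$, one can time-share between the two corner points. Take $\theta$ from~\eqref{eq:theta}, and let the graph consist of two disjoint edges with weights $\theta$ and $1-\theta$ (omitting an edge of weight zero). User 2 goes first on the first edge, and user 1 goes first on the second. A block of user $j$ has $\nu_v=(1+\delta)/a_j$ if it goes first and $\nu_v=(1-p+\delta)/a_j$ otherwise. By~\eqref{eq:theta}, each user has at most $k/R$ channel uses. Also, $\nu_v\le1+\kappa$ and~\eqref{eq:margin} holds. The proofs of Theorems~\ref{thm:roundsup} and~\ref{thm:deup} apply with a schedule of length two.

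\begin{corollary}
For any one state in $\Sc_\delta$, two rounds of exchange suffice, and $O(1/\delta)$ BP iterations suffice for a mixing pair. For all of $\Sc_\delta$ at once, the optimal number of rounds for linear encoders with vanishing erasure rate is $\Theta(1/\delta)$. The optimal number of iterations in which a mixing, $\delta$-universal pair reaches source-bit erasure rate $\delta/4$ is $\Theta(1/\delta^2)$.
\end{corollary}

\section{Conclusions}

For the Slepian-Wolf problem with erasures, the long chain and slow wave behind the universality result of~\cite{YJNP} reflect real constraints. When the channels and the correlation are unknown, linear codes need $\Theta(1/\delta)$ exchanges, ensemble pairs need $\Omega(1/\delta)$ classes, and mixing pairs need $\Theta(1/\delta^2)$ BP iterations. Two restrictions remain. We do not know whether the quadratic bound holds without the mixing condition. Also, when the correlation is known, our lower bounds cover only randomly punctured ensembles.

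\end{document}
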